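\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf Efficient control variates for deterministic sweep Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov chain Monte Carlo averages along a deterministic sweep
through $K$ kernels with a common stationary law. Berg, Zhu and Clayton (2019)
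proved a central limit theorem for control variate averages of this kind under
geometric drift, and identified the optimal weights. We show that their optimal
variance can be lowered, with no additional conditional expectations and under a
weaker assumption that allows polynomial convergence rates. The new estimator
regresses the average on contrasts between the phases of the sweep. Its
asymptotic variance does not depend on the order of the kernels, and equals the
information bound for the model in which the kernels are known only to share a
stationary law. For every $K$, this variance is at most that of the corresponding
random sweep average, provided that the kernels are reversible or the random
sweep satisfies the same ergodicity assumption. For Gibbs kernels, the variance
formula known for two components holds for the new estimator with any number of
components. In a three-spin Ising model, the earlier optimal variance is positive
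and the new one is zero.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an integral $\pi g=\int g\,d\pi$ by
averaging $g$ along a simulated chain with stationary law $\pi$. When an
estimator $\hat\mu$ based on $M$ steps satisfies
\[
M^{1/2}(\hat\mu-\pi g)\dto N(0,\Sigma),
\]
its accuracy is described by the asymptotic variance $\Sigma$, which is our
criterion throughout. Many samplers are assembled from kernels
$\Pi_1,\dots,\Pi_K$, each of which preserves $\pi$. A deterministic sweep applies
them cyclically, and a random sweep picks one uniformly at each step.

If the conditional expectations $\Pi_kf$ of a function $f$ can be computed, they
provide mean zero control variates \citep{HG}. \citet{DK} developed this method
for reversible chains, including random sweeps. \citet{BZC} carried it over to
deterministic sweeps. Their main result, Theorem~1, assumes geometric drift with
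a square integrable drift function. It gives a central limit theorem for the
control variate average with weights $C=(C_1,\dots,C_K)$, and finds the weights
that minimize the limiting variance $\Sigma_C$. Their Theorem~2 shows that, for
two Gibbs kernels, the method does at least as well as its random sweep
counterpart.

Other exact comparisons are also stated for two kernels. Alternation beats random
selection for Gibbs kernels \citep{GMW98} and for reversible kernels \citep{And},
and it respects the Peskun ordering \citep{MDO}. With $K$ Gibbs kernels, a
deterministic sweep can be slower than the random sweep by a factor of order
$K^2$, as measured by spectral gaps \citep{GM,Kwon}. \citet{KJQ} compare the two
asymptotic variances up to constants that depend on those gaps. \citet{GMW98}
also determined the smallest variance available to a regular estimator based on
Gibbs sampler output, and found the empirical average nearly efficient under weak
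dependence. Improved estimators for nearest neighbor fields appear in
\citet{GMW96}. We know of no earlier estimator that attains the bound for a
general deterministic sweep.

This paper uses a second source of control variates. At stationarity the state
has law $\pi$ at every phase of the sweep. The difference between the values of
any bounded function at two phases therefore has mean zero, and computing it
requires no integration. We correct the estimator of \citet{BZC} by regression on
a growing list of such \emph{phase contrasts}, with coefficients computed from
the same run. Under assumptions weaker than theirs, the corrected estimator is
asymptotically normal, and its variance $\Sigma_C^*$ has the following
properties.
\begin{itemize}
\item It satisfies $\Sigma_C^*\le\Sigma_C$ for every $C$ (Theorem~\ref{thm:main}).
The optimal variance can drop from a positive value to zero.
\item It does not depend on the sweep order, and the comparison with random sweep
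extends to every $K$ and beyond Gibbs kernels (Theorem~\ref{thm:comp}).
\item For reversible kernels with spectra bounded away from $-1$, it is an
operator harmonic mean and respects the Peskun ordering for every $K$
(Theorem~\ref{thm:rev}).
\item It is the information bound when the kernels are known only to have a
common stationary law (Theorem~\ref{thm:eff}). This needs neither reversibility
nor a spectral gap.
\end{itemize}

Several tools are borrowed. The martingale approximation is that of \citet{MW},
which already gives the central limit theorem for the uncorrected average under
our assumptions. \citet{PS} exploited equal but unknown marginals of independent
pairs by least squares on a growing basis, and \citet{PPSW} used a related
construction for chains with parametric marginals. Ridge regularization of
infinitely many moment conditions is as in \citet{CF}. \citet{KSW} studied the
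information in the marginal law of a single chain. What is new here is the use of
phase contrasts in a sweep, the identification of the variance they leave, and
the resulting comparisons and matching lower bound.

Section~\ref{sec:basics} defines the estimators, and Section~\ref{sec:results}
gives the assumptions and the main theorem. Section~\ref{sec:comp} contains the
comparisons, Section~\ref{sec:ex} two exactly solvable examples, and
Section~\ref{sec:disc} closing remarks. Proofs are in the appendices.

\section{Samplers, estimators, and notation}\label{sec:basics}

\subsection{$K$-component samplers}

Let $\pi$ be a probability measure on a Polish space $\mathsf X$, and let
$\Pi_1,\dots,\Pi_K$ be probability kernels on $\mathsf X$. Subscripts $k$ are read
modulo $K$. The \emph{phase} at time $t$ is $k_t=1+(t\bmod K)$. The deterministic
sweep chain has $X_0\sim\nu$ and $X_{t+1}\sim\Pi_{k_t}(X_t,\cdot)$. Write
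\[
P_k^t=\Pi_k\Pi_{k+1}\cdots\Pi_{k+t-1},\qquad
Q=K^{-1}\sum_{k=1}^K\Pi_k,\qquad
\lambda_k(dx,dy)=\pi(dx)\Pi_k(x,dy).
\]
Thus $Q$ is the random sweep kernel. The inner product and norm of $L^2(\pi)$ are
$\ip{\cdot,\cdot}$ and $\|\cdot\|$, and $L_0^2(\pi)$ is the mean zero subspace.
The Euclidean norm of a vector or matrix is $|\cdot|$. Symmetric matrices are
compared in the positive semidefinite order.

\subsection{Reversible kernels and Gibbs kernels}

The kernel $\Pi_k$ is reversible if $\lambda_k$ is symmetric, in which case it is
self-adjoint on $L^2(\pi)$. It is a Gibbs kernel if it is a regular conditional
distribution of $\pi$ given a sub-$\sigma$-algebra. A Gibbs kernel is an
orthogonal projection on $L^2(\pi)$.

\subsection{Control variates and phase contrasts}\label{sec:est}

Let $g:\mathsf X\to\mathbb R^d$ be the integrand and $f:\mathsf X\to\mathbb R^p$ a
basis function. We observe $N$ complete sweeps, that is, $M=KN$ steps. Given
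$p\times d$ matrices $C_1,\dots,C_K$, stacked into a $Kp\times d$ matrix $C$, put
\begin{equation}\label{eq:old}
\hat\mu_C=M^{-1}\sum_{t=0}^{M-1}
\Big[g(X_t)-C_{k_t}^\top\{f(X_{t+1})-\Pi_{k_t}f(X_t)\}\Big].
\end{equation}
This is the general control variate estimator of \citet{BZC}, up to two
negligible boundary terms and a shift of labels that attaches $C_k$ to $\Pi_k$.
The choice $C=0$ gives the empirical average, and $f=g$, $C_k=I$ gives their
Rao--Blackwellized average. The integrand averaged over a sweep is
\begin{equation}\label{eq:h}
h=g-K^{-1}\sum_{k=1}^KC_k^\top(f-\Pi_kf).
\end{equation}

Let $Y_n\in\mathbb R^{d+Kp}$ stack the vectors
\[
K^{-1}\sum_{k=1}^Kg(X_{Kn+k-1})\quad\text{and}\quad
K^{-1}\{f(X_{Kn+k})-\Pi_kf(X_{Kn+k-1})\},\quad k=1,\dots,K.
\]
Then $\hat\mu_C=L_C\bar Y$, where $L_C=(I_d,\,-C^\top)$ and a bar denotes the
average over $0\le n<N$.

Now fix bounded test functions $\phi_1,\phi_2,\dots$, and let $J=J_N\to\infty$ at
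any rate, however slow. The vector of phase contrasts in sweep $n$ is
\[
Z_n=K^{-1}\big(\phi_j(X_{Kn+k-1})-\phi_j(X_{Kn})\big)_{1\le j\le J,\ 2\le k\le K}.
\]
Set $b=\lceil N^{1/3}\rceil$ and $\rho=1/\log N$. For $0\le i\le N-b$, form the
overlapping batch sums
\[
\tilde Y_i=(K/b)^{1/2}\sum_{n=i}^{i+b-1}(Y_n-\bar Y),\qquad
\tilde Z_i=(K/b)^{1/2}\sum_{n=i}^{i+b-1}Z_n.
\]
Let $\hat\Gamma_{ZZ}$, $\hat\Gamma_{ZY}$ and $\hat\Gamma_{YY}$ be the averages
over $i$ of $\tilde Z_i\tilde Z_i^\top$, $\tilde Z_i\tilde Y_i^\top$ and
$\tilde Y_i\tilde Y_i^\top$. The \emph{corrected estimator} is
\begin{equation}\label{eq:new}
\hat\mu_C^*=L_C(\bar Y-\hat\beta^\top\bar Z),\qquad
\hat\beta=(\hat\Gamma_{ZZ}+\rho I)^{-1}\hat\Gamma_{ZY}.
\end{equation}
No conditional expectation of any $\phi_j$ appears in \eqref{eq:new}. When $C=0$,
no conditional expectation is needed at all.

\section{Assumptions and main results}\label{sec:results}

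\subsection{Assumptions}

Put $W=1+|g|$. The following conditions are in force from now on.
\begin{itemize}
\item[(A.1)] Each $\Pi_k$ is $\pi$-stationary.
\item[(A.2)] There are $R<\infty$ and $0\le\alpha<1/2$ such that, for all $k$, all
$N\ge1$ and all measurable $u$ with $|u|\le W$,
\[
\Big\|\sum_{n=0}^{N-1}(P_k^{Kn}u-\pi u)\Big\|\le RN^\alpha .
\]
\item[(A.3)] $\nu P_1^{Kn}\to\pi$ in total variation.
\item[(B.1)] $\pi|g|^2<\infty$ and $\pi|f|^2<\infty$. We set $\Pi_kf=0$ on the null
set where the integral does not converge.
\item[(B.2)] The numbers $w_j=\sup|\phi_j|$ are summable, and the only
$\psi\in L^1(\pi)$ with $\pi(\phi_j\psi)=0$ for all $j$ is $\psi=0$.
\end{itemize}

Condition (B.2) does not restrict the sampler. It holds for every $\pi$ if
$\phi_j=2^{-j}I_{O_j}$, where $O_1=\mathsf X,O_2,\dots$ lists the finite
intersections of a countable base of open sets.

\citet{BZC} assume (A.1), that $f$ is square integrable, and that each $P_k^K$ is
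irreducible and aperiodic with a geometric drift function $V_k\ge1$ that is finite,
square integrable and dominates $|g-\pi g|$. Theorem~15.0.1 of \citet{MT} then
gives
\[
\sum_{n\ge0}\ \sup_{|u|\le V_k}|P_k^{Kn}u(x)-\pi u|\le R'V_k(x)
\qquad\text{for all }x.
\]
Their assumptions thus imply (B.1), (A.2) with $\alpha=0$, and (A.3) for every
$\nu$. Condition (A.2) also holds under the polynomial bound
$\sup_{|u|\le W}|P_k^{Kn}u-\pi u|\le V(n+1)^{-r}$, with $V\in L^2(\pi)$ and
$r>1/2$. If $P_1^K$ has norm less than one on $L_0^2(\pi)$, it holds for every
square integrable $g$.

\subsection{Results}

Let $\cB$ be the space of tuples $u=(u_1,\dots,u_K)$ of measurable functions with
$\|u\|_W=\max_k\sup(|u_k|/W)<\infty$. Write $\|u\|^2=K^{-1}\sum_k\|u_k\|^2$, and
let $u^\circ$ be $u$ with the constant $K^{-1}\sum_k\pi u_k$ subtracted from each
entry. Let $\cM$ be the Hilbert space of tuples $s=(s_1,\dots,s_K)$ such that
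$s_k\in L^2(\lambda_k)$ and $\int\Pi_k(x,dy)s_k(x,y)=0$ a.e., with inner product
\[
\ip{s,\tilde s}=K^{-1}\sum_k\int s_k\tilde s_k\,d\lambda_k .
\]
For vectors $m,\tilde m$ with entries in $\cM$, let $[m,\tilde m]$ be the matrix
of inner products. Put $S_M(u)=\sum_{t<M}u_{k_t}(X_t)$ and
$S_M(s)=\sum_{t<M}s_{k_t}(X_t,X_{t+1})$, and let $\|\cdot\|_2$ be the $L^2$ norm
for the chain with $X_0\sim\pi$. For that chain $S_M(s)$ is a martingale, and
$\|S_M(s)\|_2^2=M\|s\|^2$ when $K$ divides $M$.

\begin{prop}\label{prop:mart}
There are a linear map $D:\cB\to\cM$ and a constant $c$ such that, for all $M\ge1$
and $0<\epsilon\le1$,
\begin{align}
\|S_M(u^\circ)-S_M(Du)\|_2&\le c\,M^\alpha\|u\|_W,\label{eq:approx}\\
\|Du\|&\le\epsilon^{-1}\|u\|+c\,\epsilon^{1/2-\alpha}\|u\|_W.\label{eq:cont}
\end{align}
If $u_k^\circ=v_k-\Pi_kv_{k+1}$ for a bounded tuple $v$, then
$(Du)_k(x,y)=v_{k+1}(y)-\Pi_kv_{k+1}(x)$.
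\end{prop}

Let $m$ be the vector of $d+Kp$ elements of $\cM$ that corresponds to $Y_n$. Its
first $d$ elements are $Dg_i=D(g_i,\dots,g_i)$. The element indexed by $(k,i)$ has
$k$th entry $f_i(y)-\Pi_kf_i(x)$ and all other entries zero. Similarly, let
$z_{jk}=Du$, where $u_k=\phi_j$, $u_1=-\phi_j$ and all other entries of $u$ are
zero.

The part of $m$ that the contrasts cannot remove is described as follows. Call
$(\psi,s)$ \emph{admissible} if $\psi\in L^1(\pi)$, $\pi\psi=0$, $s\in\cM$, and
\begin{equation}\label{eq:adm}
\int s_k(x,y)v(y)\,\lambda_k(dx,dy)=\pi\{\psi(v-\Pi_kv)\}
\quad\text{for all $k$ and all bounded $v$.}
\end{equation}
Informally, all the perturbed kernels $(1+\theta s_k)\Pi_k$ preserve the same law
$(1+\theta\psi)\pi$, to first order in $\theta$. Condition \eqref{eq:adm} involves
the kernels one at a time, so it makes no reference to their order. Let $\cT$ be
the set of $s$ that occur in an admissible pair.

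\begin{prop}\label{prop:dual}
The set $\cT$ is the orthogonal complement in $\cM$ of
$\{z_{jk}:j\ge1,\ 2\le k\le K\}$. For admissible $(\psi,s)$ we have
$\pi(W|\psi|)<\infty$ and $\ip{Dg_i,s}=\pi(g_i\psi)$.
\end{prop}

Let $m^*$ be the elementwise projection of $m$ on $\cT$. Put $m_C=L_Cm$,
$m_C^*=L_Cm^*$ and
\[
\Gamma^*=[m^*,m^*]=\begin{pmatrix}\Sigma_0^*&V^{*\top}\\V^*&U^*\end{pmatrix},
\]
where $\Sigma_0^*$ is $d\times d$. Write $\psi^{[n]}=\max\{-n,\min(\psi,n)\}$.

\begin{thm}\label{thm:main}
Assume {\rm(A.1)--(A.3)} and {\rm(B.1)--(B.2)}. For every $C$,
\[
M^{1/2}(\hat\mu_C-\pi g)\dto N(0,\Sigma_C),\qquad
M^{1/2}(\hat\mu_C^*-\pi g)\dto N(0,\Sigma_C^*),
\]
where $\Sigma_C=[m_C,m_C]$ and
\begin{align}
\Sigma_C^*&=\Sigma_0^*+C^\top U^*C-C^\top V^*-V^{*\top}C\nonumber\\
&=\Sigma_C-[m_C-m_C^*,\,m_C-m_C^*]\ \le\ \Sigma_C.\label{eq:gain}
\end{align}
For $a\in\mathbb R^d$ and $h$ as in \eqref{eq:h},
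\begin{equation}\label{eq:var}
a^\top\Sigma_C^*a=\sup_{(\psi,s)\ \mathrm{admissible}}
\Big\{2\lim_{n\to\infty}\pi(a^\top h\,\psi^{[n]})-\|s\|^2\Big\}.
\end{equation}
The matrix $\Sigma_C^*$ is smallest at $C^*=U^{*\dagger}V^*$, where $\dagger$ is the
pseudoinverse. In particular, $\Sigma_{C^*}^*\le\Sigma_C$ for every $C$.
\end{thm}

Under the assumptions of \citet{BZC}, $\Sigma_C$ is the variance in their
Theorem~1, because both describe the same limit. Formula \eqref{eq:var} shows that
$\Sigma_C^*$ does not depend on the choice of test functions.

\subsection{Estimating the variance and the optimal weight}

Put $\hat\Gamma^*=\hat\Gamma_{YY}-\hat\Gamma_{ZY}^\top\hat\beta$, and let $\hat U^*$
and $\hat V^*$ be its blocks corresponding to $U^*$ and $V^*$.

\begin{cor}\label{cor:plug}
We have $\hat\Gamma^*\pto\Gamma^*$. If $\hat C\pto C$, then
$M^{1/2}(\hat\mu_{\hat C}^*-\pi g)\dto N(0,\Sigma_C^*)$ and
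$L_{\hat C}\hat\Gamma^*L_{\hat C}^\top\pto\Sigma_C^*$. If $U^*$ is nonsingular,
this applies to $\hat C=\hat U^{*\dagger}\hat V^*$ and $C=C^*$.
\end{cor}

One run therefore supplies the correction, the weights and standard errors. Only
second moments of $f$ are used.

\section{Theoretical comparisons}\label{sec:comp}

We take $d=1$ in this section. Matrix versions of the variance comparisons follow
by considering $a^\top g$.

\subsection{Comparison to other sweep orders and to random sweep}

When the $C_k$ are all equal, $h=g-C_1^\top(f-Qf)$ is the integrand used by
\citet{DK}. For a stationary chain $(X_t')$ with kernel $Q$, let
\[
\Sigma_C^{\rand}=\lim_{M\to\infty}M^{-1}\Var\sum_{t<M}h(X_t').
\]
This limit exists in $[0,\infty]$ in both cases of part (b) below.

\begin{thm}\label{thm:comp}
Let $K$ be arbitrary.
\begin{itemize}
\item[(a)] Reorder the kernels, each keeping its weight $C_k$, and suppose that
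{\rm(A.2)} still holds. Then $\Sigma_C^*$ is unchanged. Hence $\Sigma_C^*$ is at
most the variance $\Sigma_C$ of every such order.
\item[(b)] Let $C_1=\dots=C_K$. Suppose that the $\Pi_k$ are reversible, or that
{\rm(A.2)} also holds with $Q$ in place of $P_k^K$. Then
$\Sigma_C^*\le\Sigma_C^{\rand}$.
\end{itemize}
\end{thm}

The corrected estimator with weight $C^*$ is thus at least as accurate as the
optimally weighted random sweep average. Section~\ref{sec:ising} shows that this
fails for the uncorrected estimator with three Gibbs kernels, whatever its weights.

\subsection{Comparison to results for two reversible kernels}

Here we add a condition that Gibbs kernels satisfy with $\delta=1$.
\begin{itemize}
\item[(C.1)] Each $\Pi_k$ is reversible, and $I+\Pi_k\ge\delta I$ on $L^2(\pi)$ for
some $\delta>0$.
\end{itemize}
Let $A_k=(I-\Pi_k)(I+\Pi_k)^{-1}$ and $A=K^{-1}\sum_kA_k$.

\begin{thm}\label{thm:rev}
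Assume {\rm(C.1)}.
\begin{itemize}
\item[(a)] For every $C$,
\[
\Sigma_C^*=\sup_{\psi\in L_0^2(\pi)}\{2\ip{h,\psi}-\ip{\psi,A\psi}\}.
\]
\item[(b)] Let $\Pi_1',\dots,\Pi_K'$ satisfy the same assumptions, with
$\ip{v,\Pi_k'v}\le\ip{v,\Pi_kv}$ for all $k$ and $v\in L^2(\pi)$. Then $\Sigma_0^*$
is no larger for the $\Pi_k'$ than for the $\Pi_k$.
\item[(c)] Let $\kappa_0,\kappa_1,\dots$ be a deterministic or random schedule,
chosen before the run, with $M^{-1}\sum_{t<M}\Pr(\kappa_t=k)\to1/K$ for each $k$.
Given the schedule, let $X_0'\sim\pi$ and $X_{t+1}'\sim\Pi_{\kappa_t}(X_t',\cdot)$.
Then
\[
\liminf_{M\to\infty}M^{-1}\Var\sum_{t<M}h(X_t')\ge\Sigma_C^*.
\]
\end{itemize}
\end{thm}

The asymptotic variance of a chain that uses only $\Pi_k$ is the quadratic form of
$A_k^{-1}$ \citep{KV}. Part (a) says that the corrected sweep achieves the harmonic
mean of these $K$ forms. Part (b) is an analogue, for every $K$, of the two-kernel
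ordering of \citet{MDO}.

\begin{cor}\label{cor:gibbs}
Let the $\Pi_k$ be Gibbs kernels, and center $g$ so that $\pi g=0$. For every $K$
and $C$,
\begin{equation}\label{eq:gibbs}
\Sigma_C^*=\ip{h,h}+\sum_{t=1}^\infty\ip{h,Q^th}.
\end{equation}
If the $C_k$ are equal, then $\Sigma_C^{\rand}=2\Sigma_C^*-\|h\|^2$ and
$\Sigma_C-\Sigma_C^*=\Sigma_0-\Sigma_0^*$.
\end{cor}

For $K=2$ and equal weights, \citet[Theorem~2]{BZC} show that the right side of
\eqref{eq:gibbs} is $\Sigma_C$, so the correction gains nothing in that case. For
larger $K$, the excess $\Sigma_0-\Sigma_0^*$ cannot be reduced by their fixed weight
scheme with any basis function. The phase contrasts remove all of it.

\subsection{Comparison to the information bound}

Regard $g$, $f$, $\Pi_kf$ and $h$ as fixed functions. Consider estimating $\pi'h$
from a stationary sweep whose kernels $\Pi_k'$ and common stationary law $\pi'$ are
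unknown. For $C=0$ this is the problem of estimating $\pi'g$ from the output alone.

A \emph{path with score} $s\in\cT$ is a family of samplers
$(\pi^\theta,\Pi_1^\theta,\dots,\Pi_K^\theta)$, defined for small $|\theta|$ and
equal to the given sampler at $\theta=0$, with the following properties. Each
$\Pi_k^\theta$ preserves $\pi^\theta$, and
\begin{equation}\label{eq:deriv}
\pi^\theta h=\pi h+\theta\ip{m_C,s}+o(\theta).
\end{equation}
Also, if $\mathbb P_M^\theta$ is the stationary law of $(X_0,\dots,X_M)$ and
$\theta_M=\xi M^{-1/2}$ with $\xi\in\mathbb R$, then under $\mathbb P_M^0$
\begin{equation}\label{eq:lan}
\log\frac{d\mathbb P_M^{\theta_M}}{d\mathbb P_M^0}
=\xi M^{-1/2}S_M(s)-\tfrac12\xi^2\|s\|^2+o_p(1),
\end{equation}
where the density is that of the absolutely continuous part. An estimator
$\tilde\mu_M$ is \emph{regular} along the path if
$M^{1/2}(\tilde\mu_M-\pi^{\theta_M}h)$ has a limit law under
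$\mathbb P_M^{\theta_M}$ that does not depend on $\xi$.

\begin{thm}\label{thm:eff}
\leavevmode
\begin{itemize}
\item[(a)] Every $s\in\cT$ is the score of a path of samplers that each satisfy
{\rm(A.1)}, {\rm(A.2)} and {\rm(B.1)}.
\item[(b)] The estimator $\hat\mu_C^*$ is regular along every path.
\item[(c)] If an estimator is regular along a path with score $m_C^*$, then its
limit law is the convolution of $N(0,\Sigma_C^*)$ with a probability measure.
\item[(d)] Let the $\Pi_k$ be Gibbs kernels. If an estimator is regular along all
paths made of Gibbs kernels for the same $\sigma$-algebras, then its limit law has
variance at least $\Sigma_C^*$.
\end{itemize}
\end{thm}

The variance bound for the Gibbs model in (d) is due to \citet{GMW98}. We include
the short derivation to verify that \eqref{eq:new} attains it.

\section{Examples}\label{sec:ex}

\subsection{Normal autoregressions}

Let $\pi=N(0,1)$, $g(x)=x$ and $\Pi_k(x,\cdot)=N(r_kx,1-r_k^2)$, with
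$(r_1,r_2,r_3)=(-r,-r,r)$ and $0<r<1$. These kernels are reversible and have norm
$r$ on $L_0^2(\pi)$, so (A.2) and (C.1) hold. Since $\Pi_kg=r_kg$, summing
autocovariances and applying Theorem~\ref{thm:rev}(a) gives
\[
\Sigma_0=\frac{3-2r-2r^2+3r^3}{3(1-r^3)},\qquad
\Sigma_0^{\rand}=\frac{3-r}{3+r},\qquad
\Sigma_0^*=\frac{3(1-r^2)}{3+2r+3r^2}.
\]
At $r=0.9$ these are about $2.17$, $0.54$ and $0.079$. As $r\to1$ they tend to
$\infty$, $1/2$ and $0$. The gain is therefore unbounded for $K=3$, without any
conditional expectations.

\subsection{Ising model}\label{sec:ising}

Let $\pi(x)\propto\exp\{\eta(x_1x_2+x_2x_3+x_1x_3)\}$ on $\{-1,1\}^3$, and let
$\Pi_k$ be the Gibbs update of spin $k$. Let $I_0$ indicate that all spins agree,
and let $I_k$, $k=1,2,3$, indicate that spin $k$ differs from the other two. Take
$f=g=I_0$, an affine function of the sufficient statistic, and put $\omega=\pi g$.

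The two spins other than $k$ agree with probability $(1+2\omega)/3$. In that case
$\Pi_k$ produces $I_0=1$ with probability $3\omega/(1+2\omega)$, and otherwise
$I_k=1$. If they disagree, it produces $I_{k+1}=1$ or $I_{k+2}=1$ with equal
probabilities, where these subscripts are reduced to $\{1,2,3\}$. Hence
$v_k=(1+2\omega)I_0+2\omega I_k$ solves $v_k-\Pi_kv_{k+1}=g-\omega$. By
Proposition~\ref{prop:mart}, $(Dg)_k$ equals $(1+2\omega)\{g(y)-\Pi_kg(x)\}$ in the
first case. In the second case it equals $\pm\omega$, while the control variate is
zero. Therefore
\[
\Sigma_C=\tfrac23\omega^2(1-\omega)
+\frac{\omega(1-\omega)}{3(1+2\omega)}\sum_{k=1}^3(C_k-1-2\omega)^2 .
\]
The optimal variance in Theorem~1 of \citet{BZC} is thus
$\frac23\omega^2(1-\omega)>0$. On the other hand, $g-Qg=(g-\omega)/(1+2\omega)$, so
$h$ is constant when every $C_k$ equals $1+2\omega$. For these weights
$\Sigma_C^{\rand}=0$, and Theorem~\ref{thm:comp} gives $\Sigma_C^*=0$.

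\section{Conclusions and discussion}\label{sec:disc}

Under the conditions above, the dependence of the asymptotic variance on the sweep
order, and any loss relative to random sweep, can be removed by processing the
output. The sampler itself need not change. Theorem~\ref{thm:eff} shows that a
regular estimator can improve further only by using more knowledge of the sampler,
such as additional conditional expectations.

The results are asymptotic and count kernel applications only. The correction also
needs $J_N$ function evaluations per step and a linear solve. We have not studied
finite sample performance, which will depend on the choice of test functions even
though the limit does not.

\newpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

Appendix~\ref{app:A} proves four lemmas, and Appendix~\ref{app:B} proves the results
stated above. Lemma~\ref{lem:batch} uses Proposition~\ref{prop:mart}, whose proof uses
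no lemma. Unless stated otherwise, $X_0\sim\pi$. The letter $c$ denotes a constant
that depends only on the kernels, $f$, $g$ and the sequence $(\phi_j)$.

\section{Proofs of Lemmas}\label{app:A}

A \emph{truncation sequence} is a sequence of bounded $1$-Lipschitz functions
$\tau_n:\mathbb R\to\mathbb R$ with $\tau_n(0)=0$ that converges pointwise to the
identity. Clipping to $[-n,n]$ is an example. The first lemma shows that an admissible
$\psi$ has square integrable increments, although only $\psi\in L^1(\pi)$ is assumed.

\begin{lem}\label{lem:energy}
Let $(\psi,s)$ be admissible, and put $s_k'(x,y)=\psi(x)+s_k(x,y)-\psi(y)$. Under
$\lambda_k$, both $s_k'$ and $\psi(y)-\psi(x)$ are square integrable, and
$E(s_k'\mid y)=0$. For every truncation sequence and every $v\in L^2(\pi)$,
\begin{equation}\label{eq:trunc}
\pi\{\tau_n(\psi)(v-\Pi_kv)\}\to\int s_k(x,y)v(y)\,d\lambda_k .
\end{equation}
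\end{lem}

\begin{proof}
Work under $\lambda_k$, and let $\zeta=\psi(x)+s_k(x,y)$, which is integrable. Then
$E(\zeta\mid x)=\psi(x)$, and \eqref{eq:adm} says that $E(\zeta\mid y)=\psi(y)$. Let
$\Phi_n$ be the convex Lipschitz function with $\Phi_n(0)=0$ and $\Phi_n'(a)=a^{[n]}$.
Put
\[
\Delta_n(a,a_0)=\Phi_n(a)-\Phi_n(a_0)-\Phi_n'(a_0)(a-a_0).
\]
This lies between $0$ and $(a-a_0)^2/2$, and converges to the latter. Because
$\Phi_n'$ is bounded, the two conditional mean identities give
\[
E\Delta_n(\zeta,\psi(y))=E\Phi_n(\zeta)-\pi\Phi_n(\psi)
=E\Delta_n(\zeta,\psi(x))\le\tfrac12Es_k^2 .
\]
By Fatou's lemma, $E(s_k')^2\le Es_k^2$. So $\psi(y)-\psi(x)=s_k-s_k'$ is square
integrable too. The left side of \eqref{eq:trunc} equals
$E[\{\tau_n(\psi(y))-\tau_n(\psi(x))\}v(y)]$. By dominated convergence it tends to
$E\{(s_k-s_k')v(y)\}=E\{s_kv(y)\}$.
\end{proof}

\begin{lem}\label{lem:lln}
Let $b,N\ge1$ be arbitrary, and let $H_i=H(X_{Ki},\dots,X_{K(i+b)})$ be real and square
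integrable. Then
\[
E\Big|N^{-1}\sum_{i<N}H_i-EH_0\Big|
\le c\|H_0\|_2\big\{(b/N)^{1/2}+N^{-(1-\alpha)/3}\big\}.
\]
Consequently $(X_t)$ is ergodic under the shift by $K$ steps, and
$M^{-1/2}S_M(s)\dto N(0,[s,s])$ for every finite vector $s$ of elements of $\cM$.
\end{lem}

\begin{proof}
Assume $\|H_0\|_2=1$. Replacing $H$ by $H'=H\,I(|H|\le L)$ changes the left side by at
most $2/L$. Let $u(x)=E(H_0'\mid X_0=x)-EH_0'$, so that $|u|\le2L$ and $\pi u=0$. For
$i\ge b$, the Markov property gives
\[
\operatorname{Cov}(H_0',H_i')=E\{H_0'\,P_1^{K(i-b)}u(X_{Kb})\}.
\]
By (A.2) and the Cauchy--Schwarz inequality, the sum of these covariances over
$b\le i\le n$ has absolute value at most $2LRN^\alpha$ for every $n<N$. Each covariance
with $i<b$ is at most one in absolute value. Hence
$\Var\sum_{i<N}H_i'\le2N(b+2LRN^\alpha)$. Taking $L=N^{(1-\alpha)/3}$ proves the
inequality.

Thus time averages of bounded functions of finitely many coordinates converge to their
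means, which implies ergodicity. The increments of $S_M(s)$ over complete sweeps are
stationary, ergodic, square integrable martingale differences. Such sequences obey the
central limit theorem \citep{Bil}, and the Cram\'er--Wold device gives the vector
statement.
\end{proof}

From now on $z=(z_{jk})_{j\le J,\,2\le k\le K}$ and $\gamma=(1-2\alpha)/6\in(0,1/6]$.
By \eqref{eq:cont}, $\|z_{jk}\|\le cw_j$. Summing \eqref{eq:approx} over coordinates
gives, uniformly in $J$,
\begin{equation}\label{eq:lin}
\begin{aligned}
M^{1/2}(\bar Y-EY_0)&=M^{-1/2}S_M(m)+O_p(M^{\alpha-1/2}),\\
M^{1/2}\bar Z&=M^{-1/2}S_M(z)+O_p(M^{\alpha-1/2}).
\end{aligned}
\end{equation}
In particular, both left sides are $O_p(1)$ in Euclidean norm.

\begin{lem}\label{lem:batch}
With $b=\lceil N^{1/3}\rceil$,
\[
|\hat\Gamma_{ZZ}-[z,z]|+|\hat\Gamma_{ZY}-[z,m]|=O_p(N^{-\gamma}),\qquad
\hat\Gamma_{YY}\pto[m,m].
\]
\end{lem}

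\begin{proof}
First center $\tilde Y_i$ at $EY_0$ instead of $\bar Y$. By \eqref{eq:approx}, the
$(j,k)$ coordinate of $\tilde Z_0$ is within $cw_jb^{\alpha-1/2}$ in $L^2$ of
$(Kb)^{-1/2}S_{Kb}(z_{jk})$. It is also bounded by $cw_jb^{1/2}$. The $l$th coordinate
of $\tilde Y_0$ is within $cb^{\alpha-1/2}$ in $L^2$ of $(Kb)^{-1/2}S_{Kb}(m_l)$. The
product $H_0$ of these two coordinates therefore satisfies
\[
|EH_0-\ip{z_{jk},m_l}|\le cw_jb^{\alpha-1/2},\qquad\|H_0\|_2\le cw_jb^{1/2}.
\]
Apply Lemma~\ref{lem:lln} to the $N-b+1$ batches. The expected absolute error of this
entry of $\hat\Gamma_{ZY}$ is at most
\[
cw_j\{b^{\alpha-1/2}+bN^{-1/2}+b^{1/2}N^{-(1-\alpha)/3}\}\le cw_jN^{-\gamma}.
\]
For $\hat\Gamma_{ZZ}$ the same argument gives $cw_jw_{j'}N^{-\gamma}$. These bounds are
summable over the entries by (B.2).

Next, $\tilde Y_0\dto N(0,[m,m])$ with convergence of second moments, so
$|\tilde Y_0|^2$ is uniformly integrable as $N$ varies. Truncate each entry of
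$\tilde Y_i\tilde Y_i^\top$ at a fixed level, apply Lemma~\ref{lem:lln} to the bounded
part, and then let the level grow. This gives $\hat\Gamma_{YY}\pto[m,m]$.

Finally, centering at $\bar Y$ shifts every $\tilde Y_i$ by the same vector, of size
$O_p\{(b/N)^{1/2}\}$. Since $|\tilde Z_i|\le cb^{1/2}$, this changes $\hat\Gamma_{ZY}$
by $O_p(bN^{-1/2})=O_p(N^{-1/6})$. By the Cauchy--Schwarz inequality it changes
$\hat\Gamma_{YY}$ by $o_p(1)$.
\end{proof}

The last lemma turns the first order condition \eqref{eq:adm} into exact stationarity.
Tilting by a bounded function of the score is a standard device in semiparametric
theory. Here the marginals must also be repaired. Let $\chi(a)=1+\frac12\sin2a$. Then
$\frac12\le\chi\le\frac32$, $|\chi'|\le1$, $|\chi''|\le2$, $\chi(0)=\chi'(0)=1$ and
$\chi''(0)=0$.

\begin{lem}\label{lem:path}
Let $(\psi,s)$ be admissible. For $0<|\theta|<1$, put $q=\chi(\theta\psi)$ and
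$\pi^\theta(dx)=q(x)\pi(dx)/\pi q$. There are $\pi^\theta$-stationary kernels
$\Pi_k^\theta$, each of norm less than one on $L_0^2(\pi^\theta)$, for which
\eqref{eq:lan} holds.
\end{lem}

\begin{proof}
Let $\zeta_k=\psi(x)+s_k=\psi(y)+s_k'$ and $\mu_k=\chi(\theta\zeta_k)\lambda_k$. Let
$q_{k1}$ and $q_{k2}$ be the densities with respect to $\pi$ of the two marginals of
$\mu_k$. By Taylor's formula,
\[
\chi(\theta\zeta_k)=q(x)+\theta\chi'(\theta\psi(x))s_k
+\tfrac12\theta^2\chi''(a_\theta)s_k^2,
\]
where $a_\theta\to0$ pointwise. The middle term has conditional mean zero given $x$. As
$\chi''(0)=0$, dominated convergence gives $\pi|q_{k1}-q|=o(\theta^2)$. Expanding about
$\theta\psi(y)$ and using Lemma~\ref{lem:energy} gives $\pi|q_{k2}-q|=o(\theta^2)$ in
the same way.

Define
\[
\tilde\mu_k=(1-|\theta|^3)
\min\Big\{1,\frac{q(x)}{q_{k1}(x)},\frac{q(y)}{q_{k2}(y)}\Big\}\,\mu_k .
\]
The mass removed from $\mu_k$ is at most
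$\frac32|\theta|^3+\pi|q_{k1}-q|+\pi|q_{k2}-q|=o(\theta^2)$. Subtract the two marginals
of $\tilde\mu_k$ from $q\,d\pi$, and call the differences $\sigma_{k1}$ and
$\sigma_{k2}$. Both dominate $|\theta|^3q\,d\pi$, and they have the same total mass
$e_k=o(\theta^2)$. Hence
\[
\lambda_k^\theta=(\tilde\mu_k+e_k^{-1}\sigma_{k1}\otimes\sigma_{k2})/\pi q
\]
has both marginals equal to $\pi^\theta$. Disintegrate it as
$\pi^\theta(dx)\Pi_k^\theta(x,dy)$. It dominates a positive multiple of
$\pi^\theta\otimes\pi^\theta$, so $\Pi_k^\theta$ has norm less than one on
$L_0^2(\pi^\theta)$.

The absolutely continuous part of $\Pi_k^\theta(x,\cdot)$ with respect to
$\Pi_k(x,\cdot)$ has density $\{\chi(\theta\zeta_k)+r_k^\theta\}/q(x)$, where
$\int|r_k^\theta|\,d\lambda_k=o(\theta^2)$. Take $\theta=\xi M^{-1/2}$. Then
$\sum_{t<M}|r_{k_t}^\theta(X_t,X_{t+1})|=o_p(1)$ and $q(X_0)/\pi q\to1$. Write
$\ell=\log\chi$, $\psi_{(t)}=\psi(X_t)$ and $s_{(t)}=s_{k_t}(X_t,X_{t+1})$. Since
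$\chi\ge\frac12$, the log likelihood ratio equals, up to $o_p(1)$,
\[
\sum_{t<M}\{\ell(\theta\psi_{(t)}+\theta s_{(t)})-\ell(\theta\psi_{(t)})\}
=\theta\sum_{t<M}\ell'(\theta\psi_{(t)})s_{(t)}
+\frac{\theta^2}{2}\sum_{t<M}\ell''(a_t)s_{(t)}^2,
\]
where $|a_t|\le|\theta|(|\psi_{(t)}|+|s_{(t)}|)$. The functions $\ell'$ and $\ell''$ are
bounded and continuous, with $\ell'(0)=1$ and $\ell''(0)=-1$. Replacing $\ell'$ by $1$
changes the first term by a martingale whose variance tends to zero, by dominated
convergence. Replacing $\ell''$ by $-1$ changes the second term by $o(1)$ in $L^1$, for
the same reason. The ergodic theorem gives $M^{-1}\sum_{t<M}s_{(t)}^2\to\|s\|^2$, and
\eqref{eq:lan} follows.
\end{proof}

\section{Proofs of Propositions, Theorems, and Corollaries}\label{app:B}

\begin{proof}[\bf Proof of Proposition~\ref{prop:mart}]
We follow the resolvent argument of \citet{MW}. For a square integrable tuple $v$, put
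\[
(\cP v)_k=\Pi_kv_{k+1},\qquad(\nabla v)_k(x,y)=v_{k+1}(y)-\Pi_kv_{k+1}(x).
\]
Then $\cP$ is a contraction, $\nabla v\in\cM$, and
\begin{gather}
\|\nabla v\|^2=\|v\|^2-\|\cP v\|^2\le2\|v\|\,\|v-\cP v\|,\label{eq:grad}\\
S_M(v-\cP v)=S_M(\nabla v)+v_1(X_0)-v_{k_M}(X_M).\label{eq:tele}
\end{gather}
Let $\|u\|_W\le1$. Grouping times by their residue $r$ modulo $K$ gives
\[
\sum_{t<M}(\cP^tu^\circ)_k
=\sum_{r=0}^{K-1}P_k^r\sum_{n:\,r+Kn<M}(P_{k+r}^{Kn}u_{k+r}-\pi u_{k+r})
+\sum_{t<M}\pi u_{k+t}^\circ .
\]
The last sum vanishes over complete cycles. By (A.2),
$\|\sum_{t<M}\cP^tu^\circ\|\le cM^\alpha$.

For $0<\epsilon\le1$, define
\[
v^\epsilon=\sum_{t\ge0}(1+\epsilon)^{-t-1}\cP^tu^\circ
=\frac1{1+\epsilon}\sum_{M\ge1}\frac{\epsilon}{(1+\epsilon)^M}\sum_{t<M}\cP^tu^\circ .
\]
Then $v^\epsilon-\cP v^\epsilon=u^\circ-\epsilon v^\epsilon$ and
$\|v^\epsilon\|\le\|u\|/\epsilon$. The weights $\epsilon(1+\epsilon)^{-M}$ form a
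probability distribution with mean $1+1/\epsilon$, so Jensen's inequality also gives
$\|v^\epsilon\|\le c\epsilon^{-\alpha}$. For $\epsilon/2\le\epsilon'\le\epsilon$,
\eqref{eq:grad} now yields
$\|\nabla v^\epsilon-\nabla v^{\epsilon'}\|\le c\epsilon^{1/2-\alpha}$. Summing over
dyadic scales shows that $Du=\lim_{\epsilon\downarrow0}\nabla v^\epsilon$ exists, is
linear in $u$, and satisfies $\|Du-\nabla v^\epsilon\|\le c\epsilon^{1/2-\alpha}$. This
proves \eqref{eq:cont}.

By \eqref{eq:tele},
\[
S_M(u^\circ)-S_M(Du)=S_M(\nabla v^\epsilon-Du)
+v_1^\epsilon(X_0)-v_{k_M}^\epsilon(X_M)+\epsilon S_M(v^\epsilon).
\]
With $\epsilon=1/M$, each term has $L^2$ norm at most $cM^\alpha$, which proves
\eqref{eq:approx}. If $u^\circ=v-\cP v$ with $v$ bounded, then \eqref{eq:approx} and
\eqref{eq:tele} give $M^{1/2}\|Du-\nabla v\|=O(M^\alpha)$. Hence $Du=\nabla v$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:dual}]
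Fix any $s\in\cM$. By \eqref{eq:cont}, the linear functional $u\mapsto\ip{Du,s}$ is
bounded by $c\|s\|\|u\|_W$. By the same inequality, it tends to zero along any sequence
with $\|u\|_W$ bounded and $\|u\|\to0$. Its restriction to indicators placed in entry
$k$ is therefore a finite signed measure that is absolutely continuous with respect to
$\pi$. So there are $\psi_1,\dots,\psi_K\in L^1(\pi)$ with
\begin{equation}\label{eq:rep}
\ip{Du,s}=K^{-1}\sum_k\pi(u_k\psi_k)
\end{equation}
for all bounded $u$. Taking $u_k=\operatorname{sign}(\psi_k)\min(W,n)$ shows that
$\pi(W|\psi_k|)<\infty$. By truncation, \eqref{eq:rep} extends to all of $\cB$. If each
$u_k$ is constant, then $S_M(u^\circ)$ is bounded, so $Du=0$ by \eqref{eq:approx}. Hence
$\pi\psi_k=0$ for all $k$.

Let $w$ be a bounded function, and let $v$ have $w$ in entry $k+1$ and zero elsewhere.
Applying \eqref{eq:rep} to $u=v-\cP v$, for which $Du=\nabla v$, gives
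\begin{equation}\label{eq:sys}
\int s_k(x,y)w(y)\,d\lambda_k=\pi(\psi_{k+1}w)-\pi(\psi_k\Pi_kw).
\end{equation}
This system has only one solution among tuples of integrable mean zero functions.
Indeed, the difference $(\delta_k)$ of two solutions satisfies
$\pi(\delta_{k+1}w)=\pi(\delta_k\Pi_kw)$, and so
\[
\pi(\delta_kw)=\pi\Big(\delta_k\,N^{-1}\sum_{n<N}P_k^{Kn}w\Big).
\]
The average on the right is uniformly bounded, and by (A.2) it converges in
$\pi$-probability to $\pi w$. Thus $\pi(\delta_kw)=0$ for every bounded $w$.

Comparing \eqref{eq:sys} with \eqref{eq:adm}, we see that $(\psi,s)$ is admissible
exactly when $\psi_1=\dots=\psi_K=\psi$. By \eqref{eq:rep},
$\ip{z_{jk},s}=K^{-1}\pi\{\phi_j(\psi_k-\psi_1)\}$. By (B.2), the $\psi_k$ coincide
exactly when $s$ is orthogonal to all $z_{jk}$. The formula for $\ip{Dg_i,s}$ is a case
of \eqref{eq:rep}.
\end{proof}

Both proofs are also valid for $K=1$, where there are no contrasts and $\cT=\cM$.

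\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose first that $\nu=\pi$. The limit for $\hat\mu_C$ follows from \eqref{eq:lin} and
Lemma~\ref{lem:lln}.

Define the nonrandom matrix $\beta_N=([z,z]+\rho I)^{-1}[z,m]$. Its $l$th column
minimizes
\[
\|m_l-\beta^\top z\|^2+\rho|\beta|^2
=\|m_l^*\|^2+\|m_l-m_l^*-\beta^\top z\|^2+\rho|\beta|^2 .
\]
Comparison with $\beta=0$ gives $|\beta_N|\le c\rho^{-1/2}$. By
Proposition~\ref{prop:dual}, $m_l-m_l^*$ is a limit of finite linear combinations of the
$z_{jk}$. Each such combination is available for large $N$, and its penalty tends to
zero. The minimum therefore tends to $\|m_l^*\|^2$, and
\begin{equation}\label{eq:oracle}
m-\beta_N^\top z\to m^*\quad\text{in }\cM .
\end{equation}
Since $\rho^{-1/2}M^{\alpha-1/2}\to0$, \eqref{eq:lin} and \eqref{eq:oracle} give
\begin{equation}\label{eq:oraclelin}
M^{1/2}(\bar Y-EY_0-\beta_N^\top\bar Z)=M^{-1/2}S_M(m^*)+o_p(1).
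\end{equation}
Next,
\[
\hat\beta-\beta_N=(\hat\Gamma_{ZZ}+\rho I)^{-1}
\big\{\hat\Gamma_{ZY}-[z,m]-(\hat\Gamma_{ZZ}-[z,z])\beta_N\big\}.
\]
As $\hat\Gamma_{ZZ}\ge0$, Lemma~\ref{lem:batch} gives
\begin{equation}\label{eq:beta}
|\hat\beta-\beta_N|=O_p(\rho^{-3/2}N^{-\gamma})=o_p(1).
\end{equation}
Because $M^{1/2}|\bar Z|=O_p(1)$, we may replace $\beta_N$ by $\hat\beta$ in
\eqref{eq:oraclelin}. Lemma~\ref{lem:lln} then gives
\begin{equation}\label{eq:joint}
M^{1/2}(\bar Y-EY_0-\hat\beta^\top\bar Z)\dto N(0,\Gamma^*).
\end{equation}
Multiplying by $L_C$, and noting that $L_CEY_0=\pi g$, proves the limit for
$\hat\mu_C^*$, with $\Sigma_C^*=L_C\Gamma^*L_C^\top=[m_C^*,m_C^*]$.

Now let $\nu$ be general, with $EY_0$ still denoting the stationary mean. Given
$\epsilon>0$, (A.3) provides $n_0$ and a coupling with the stationary chain under which
the two paths agree from time $Kn_0$ on, with probability at least $1-\epsilon$. On this
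event only the first $n_0$ vectors $(Y_n,Z_n)$ differ, and $|Z_n|\le c$ uniformly in $J$.
So $\bar Y$ and $\bar Z$ change by $O_p(N^{-1})$. The first $n_0$ batch sums change by
$O_p(b^{-1/2})$, and the remaining $\tilde Y_i$ change by a common $O_p(b^{1/2}/N)$.
Hence the three matrices $\hat\Gamma$ change by $O_p(b/N)$. The left side of
\eqref{eq:oraclelin} changes by $O_p\{(\rho N)^{-1/2}\}$. Since $\epsilon$ is arbitrary,
Lemma~\ref{lem:batch}, \eqref{eq:beta}, \eqref{eq:joint} and the limit for $\hat\mu_C$
all hold under $\nu$.

The identities in \eqref{eq:gain} follow by expanding $L_C\Gamma^*L_C^\top$ and by
orthogonality. Since $\Gamma^*\ge0$, the columns of $V^*$ lie in the range of $U^*$.
Therefore $\Sigma_C^*=\Sigma_{C^*}^*+(C-C^*)^\top U^*(C-C^*)$, which proves the claim
about $C^*$.

For \eqref{eq:var}, let $(\psi,s)$ be admissible. Apply Proposition~\ref{prop:dual} and
dominated convergence to the term $g$ of $h$, and apply \eqref{eq:trunc} with
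$v=a^\top C_k^\top f$ to the other terms. For every truncation sequence this gives
\begin{equation}\label{eq:key}
\pi\{a^\top h\,\tau_n(\psi)\}\to\ip{a^\top m_C,s}.
\end{equation}
Finally, $\|a^\top m_C^*\|^2=\sup_{s\in\cT}\{2\ip{a^\top m_C,s}-\|s\|^2\}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:plug}]
We have $|[z,m]|\le c$ and $|\beta_N|\le c\rho^{-1/2}$. So Lemma~\ref{lem:batch} and
\eqref{eq:beta} give $\hat\Gamma^*=[m,\,m-\beta_N^\top z]+o_p(1)$. By \eqref{eq:oracle}
this converges to $[m,m^*]=\Gamma^*$. The other claims follow from \eqref{eq:joint} and
Slutsky's theorem, since $L_{\hat C}EY_0=\pi g$ for every value of $\hat C$.
\end{proof}

In the remaining proofs $d=1$, and we center $g$ so that $\pi g=\pi h=0$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:comp}]
(a) Reordering the kernels leaves $h$ unchanged, and only permutes the entries of $s$ in
each admissible pair. So the right side of \eqref{eq:var} is unchanged. Now apply
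\eqref{eq:gain} to the new order.

(b) It suffices to prove
\begin{equation}\label{eq:goal}
\ip{m_C,s}\le(\Sigma_C^{\rand})^{1/2}\|s\|
\end{equation}
for admissible $(\psi,s)$, and then to take $s=m_C^*$.

Suppose that $Q$ satisfies (A.2). Then both propositions apply to the sweep with the
single kernel $Q$. Let $D^Q$ be its martingale map, and put
$m^Q=D^Qg-C_1^\top\{f(y)-Qf(x)\}$. By \eqref{eq:approx} and \eqref{eq:tele},
$\Sigma_C^{\rand}=\|m^Q\|^2$. Let $\kappa$ be uniform on $\{1,\dots,K\}$, let $(x,y)$
have law $\lambda_\kappa$ given $\kappa$, and put $s^Q=E\{s_\kappa(x,y)\mid x,y\}$. Then
$E(s^Q\mid x)=0$ and $\|s^Q\|\le\|s\|$. Averaging \eqref{eq:adm} over $k$ shows that
$(\psi,s^Q)$ is admissible for $Q$. Applying Proposition~\ref{prop:dual} to both
samplers,
\[
\ip{m_C,s}=\pi(g\psi)-E\{s_\kappa(x,y)\,C_1^\top f(y)\}=\ip{m^Q,s^Q}.
\]
This gives \eqref{eq:goal}.

Suppose instead that the $\Pi_k$ are reversible, so that $Q$ is self-adjoint. Let $e_h$
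be the spectral measure of $h$ for $Q$. The spectral formula for the variance
\citep{KV} is $\Sigma_C^{\rand}=\int(1+r)(1-r)^{-1}e_h(dr)$, and we may assume that it
is finite. Let $h_\epsilon$ be the spectral projection of $h$ on $[-1,1-\epsilon]$, and
put $v=(I-Q)^{-1}h_\epsilon\in L^2(\pi)$. By \eqref{eq:trunc},
\begin{align*}
\lim_n\ip{h_\epsilon,\psi^{[n]}}
&=K^{-1}\sum_k\int s_k\{v(y)-Qv(x)\}\,d\lambda_k\\
&\le\|s\|(\|v\|^2-\|Qv\|^2)^{1/2}\le\|s\|(\Sigma_C^{\rand})^{1/2}.
\end{align*}
Also,
\[
\ip{h-h_\epsilon,\psi^{[n]}}^2
\le\ip{\psi^{[n]},(I-Q)\psi^{[n]}}\int_{(1-\epsilon,1]}(1-r)^{-1}e_h(dr).
\]
The first factor is at most $(2K)^{-1}\sum_k\int\{\psi(y)-\psi(x)\}^2d\lambda_k$, which
is finite by Lemma~\ref{lem:energy}. The second tends to zero with $\epsilon$. Let
$n\to\infty$, use \eqref{eq:key}, and then let $\epsilon\to0$ to obtain \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rev}]
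(a) Given $\psi\in L_0^2(\pi)$, put $u_k=(I+\Pi_k)^{-1}\psi$ and
$s_k=u_k(y)-\Pi_ku_k(x)$. For bounded $v$,
\[
\int s_k\,v(y)\,d\lambda_k=\ip{(I-\Pi_k^2)u_k,v}=\ip{\psi,(I-\Pi_k)v}.
\]
So $(\psi,s)$ is admissible, and
$\|s\|^2=K^{-1}\sum_k\ip{u_k,(I-\Pi_k^2)u_k}=\ip{\psi,A\psi}$. By \eqref{eq:var},
$\Sigma_C^*$ is at least the stated supremum.

Conversely, let $(\psi,s)$ be any admissible pair. Write
\[
\cE_k(u,v)=\tfrac12\int\{u(y)-u(x)\}\{v(y)-v(x)\}\,d\lambda_k,
\qquad\cE_k(u)=\cE_k(u,u).
\]
By reversibility, $\cE_k(u,v)=\ip{u,(I-\Pi_k)v}$ on $L^2(\pi)$. Lemma~\ref{lem:energy}
and dominated convergence give $\cE_k(\psi^{[n]}-\psi)\to0$. Hence \eqref{eq:trunc}
yields
\[
\cE_k(\psi,v)=\int s_k\{v(y)-\Pi_kv(x)\}\,d\lambda_k,\qquad v\in L^2(\pi).
\]
Take $v=(I+\Pi_k)^{-1}\psi^{[n]}$ and $a_n=\ip{\psi^{[n]},A_k\psi^{[n]}}^{1/2}$. Then
\[
a_n^2=\cE_k(\psi^{[n]},v)=\|v\|^2-\|\Pi_kv\|^2\ge\delta\,\cE_k(v).
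\]
Splitting $\psi^{[n]}$ as $\psi+(\psi^{[n]}-\psi)$ and using the Cauchy--Schwarz
inequality on each part,
\[
a_n^2\le\|s_k\|_{L^2(\lambda_k)}\,a_n+\delta^{-1/2}\cE_k(\psi^{[n]}-\psi)^{1/2}a_n .
\]
It follows that $\limsup_n\ip{\psi^{[n]},A\psi^{[n]}}\le\|s\|^2$. Centering $\psi^{[n]}$
changes neither this form nor $\ip{h,\psi^{[n]}}$. Every term in the supremum
\eqref{eq:var} is therefore at most the supremum in (a).

(b) We have $A_k=2(I+\Pi_k)^{-1}-I$, and inversion reverses the order of positive
invertible operators. So replacing $\Pi_k$ by $\Pi_k'$ increases $A$, and (a) applies.

(c) Take $\psi\in L_0^2(\pi)$ and $s$ as in the first paragraph, and put
\[
\Lambda_t=\psi(X_0')+\sum_{i<t}s_{\kappa_i}(X_i',X_{i+1}').
\]
Conditionally on the schedule, $\Lambda_t$ is a mean zero martingale. Induction with the
Markov property and \eqref{eq:adm} gives $E(\Lambda_t\mid X_t')=\psi(X_t')$. Hence
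$E\{\Lambda_Mh(X_t')\}=\ip{h,\psi}$ for $t\le M$. The frequency condition gives
$E\Lambda_M^2=M\|s\|^2+o(M)$. Expanding
$E\{\sum_{t<M}h(X_t')-\Lambda_M\}^2\ge0$, we obtain
\[
M^{-1}\Var\sum_{t<M}h(X_t')\ge2\ip{h,\psi}-\ip{\psi,A\psi}+o(1).
\]
Take the lower limit, and then the supremum over $\psi$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:gibbs}]
For orthogonal projections, $A_k=I-\Pi_k$. So $A=I-Q$ and $0\le Q\le I$. By the spectral
theorem, the supremum in Theorem~\ref{thm:rev}(a) is
$\int(1-r)^{-1}e_h(dr)=\sum_{t\ge0}\ip{h,Q^th}$. The formula for $\Sigma_C^{\rand}$
follows from $(1+r)/(1-r)=2/(1-r)-1$.

For $\psi\in L_0^2(\pi)$, the tuple $s_k=\psi(y)-\Pi_k\psi(x)$ satisfies
\eqref{eq:adm}, because $\ip{\psi,v}-\ip{\Pi_k\psi,\Pi_kv}=\ip{\psi,v-\Pi_kv}$. With
equal weights, the choice $\psi=C_1^\top(f-\pi f)$ shows that $m_0-m_C\in\cT$. Thus
$m_C-m_C^*=m_0-m_0^*$, and \eqref{eq:gain} gives the last claim.
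\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eff}]
(a) Use the samplers of Lemma~\ref{lem:path}. The density of $\pi^\theta$ is bounded and
the kernels are strict contractions of $L_0^2(\pi^\theta)$, so (A.1), (A.2) and (B.1)
hold. The functions $\tau_\theta(a)=\{\chi(\theta a)-1\}/\theta$ form a truncation
sequence along any sequence $\theta\to0$. Since
$\pi^\theta h=\theta\,\pi\{h\,\tau_\theta(\psi)\}/\pi q$ and $\pi q\to1$,
\eqref{eq:key} gives \eqref{eq:deriv}.

(b) By \eqref{eq:oraclelin} and \eqref{eq:beta}, under $\mathbb P_M^0$,
\[
M^{1/2}(\hat\mu_C^*-\pi h)=M^{-1/2}S_M(m_C^*)+o_p(1).
\]
By Lemma~\ref{lem:lln}, this and \eqref{eq:lan} are jointly asymptotically normal, with
covariance $\xi\ip{m_C^*,s}=\xi\ip{m_C,s}$. Le Cam's third lemma shows that under
$\mathbb P_M^{\theta_M}$ the limit of the left side is $N(\xi\ip{m_C,s},\Sigma_C^*)$. By
\eqref{eq:deriv}, centering at $\pi^{\theta_M}h$ removes the shift.

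(c) We use the H\'ajek convolution theorem \citep[Theorem~3.11.2]{VW} in the following
form. Suppose that the log likelihood ratios equal
$\xi\Delta_M-\xi^2\mathcal I/2+o_p(1)$, with $\Delta_M\dto N(0,\mathcal I)$ and
$\mathcal I>0$, and that $M^{1/2}$ times the change in the estimand tends to
$\xi\dot\mu$. Then the limit law of a regular estimator is the convolution of
$N(0,\dot\mu^2/\mathcal I)$ with a probability measure. For the score $m_C^*$ we have
$\mathcal I=\dot\mu=\Sigma_C^*$. If $\Sigma_C^*=0$, there is nothing to prove.

(d) Let $\psi$ be bounded with $\pi\psi=0$, and put $\pi^\theta=(1+\theta\psi)\pi$. By
Bayes' formula, its Gibbs kernels have densities
$\{1+\theta\psi(y)\}/\{1+\theta\Pi_k\psi(x)\}$ with respect to $\Pi_k(x,dy)$. With
$s_k=\psi(y)-\Pi_k\psi(x)$, the logarithm of this density is, uniformly in $(x,y)$,
\[
\theta s_k-\tfrac12\theta^2\{\psi(y)^2-(\Pi_k\psi(x))^2\}+O(|\theta|^3).
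\]
The term in braces has the same mean as $s_k^2$, so the ergodic theorem gives
\eqref{eq:lan}. The pair $(\psi,s)$ is admissible, as shown in the proof of
Corollary~\ref{cor:gibbs}, so \eqref{eq:key} gives \eqref{eq:deriv}. This family is
therefore a path. If $s\ne0$, the convolution theorem shows that the limit law has
variance at least
\[
\ip{h,\psi}^2/\|s\|^2\ge2\ip{h,\psi}-\ip{\psi,(I-Q)\psi}.
\]
If $s=0$, the right side is zero. Bounded mean zero functions are dense in $L_0^2(\pi)$,
so by Theorem~\ref{thm:rev}(a) the supremum of the right side is $\Sigma_C^*$.
\end{proof}

\end{document}
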